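\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,graphicx}
\usepackage[ruled]{algorithm2e}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Prob}{\mathbf{P}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Cache-Efficient Sparse Random Projections:\\ Tight Bounds under the Moment Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The cost of updating a sparse random projection depends on how many memory blocks the non-zeros of a column occupy. We determine this cost for an arbitrary memory hierarchy. Let $\epsilon$ be the distortion and $\delta$ the failure probability, both small, and let $L=\log(2/\delta)$. Allow dimension $BL/\epsilon^2$ for any fixed $B>4$, and take block widths $w_k\le\epsilon^{-2}$ that are distinct powers of two. A projection whose columns meet at most $b_k$ blocks of width $w_k$, for all $k$, exists if and only if $\sum_k 1/(w_kb_k^2)\lesssim\epsilon^2/L^2$. Necessity is proved in large input dimension, for every distribution with the moment form of the Johnson--Lindenstrauss guarantee, which any Chernoff-type analysis provides. Within this class, the optimal number of blocks of a known width $w$ is $\Theta(L/(\epsilon\sqrt w))$, and serving all widths at once costs an extra factor $\Theta(\sqrt{\log(1/\epsilon)})$. Under the plain probability guarantee with $\delta\le\epsilon^{C}$, our lower bounds hold with a loss of $\sqrt{\log(1/\epsilon)}$.
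\end{abstract}

\section{Introduction}

\subsection{Contribution}

Kane and Nelson~\cite{KN} showed that the Johnson--Lindenstrauss Lemma~\cite{JL} holds in dimension $m=O(L/\epsilon^2)$ with $O(L/\epsilon)$ non-zeros per column. Here and throughout, $L=\log(2/\delta)$. Skorski~\cite{Sk} bounded the distortion of their projection by a Poisson tail, and deduced that sparsity is compatible with the optimal dimension $(4+o(1))L/\epsilon^2$ of~\cite{BGK}.

Sparsity is wanted because a change of one input coordinate adds a multiple of one column to the embedding. However, memory is accessed in blocks, such as cache lines, pages or shards, and the standard constructions scatter a column over as many blocks as they can. This work asks \emph{how strongly the non-zeros can be clustered without harming the dimension}. The answer comes from Poisson tails again, now one for each level of the memory.

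We split the $m$ rows into consecutive \emph{blocks} of width $w$ (the last may be shorter). The \emph{footprint} of a column at width $w$ is the number of blocks meeting its support, so the footprint at width $1$ is the sparsity. The footprint of a random matrix is the largest one that its columns can have. A \emph{hierarchy} is a sequence of powers of two $1=w_0<w_1<\dots<w_h$. To footprint bounds $b_0,\dots,b_h$ at these widths we attach the number
\begin{align}\label{eq:Delta}
\Delta\triangleq\Big(\sum_{k=0}^{h}\frac{1}{w_kb_k^2}\Big)^{1/2}.
\end{align}

For a random $m\times n$ matrix $A$ and a unit vector $x$ we write $D(x)=\|Ax\|^2-1$. Let $0<\epsilon,\delta<1$. We call $A$ an \emph{$(\epsilon,\delta)$-transform} if $\Prob\{|D(x)|>\epsilon\}\le\delta$ for all unit $x$. We call it a \emph{moment $(\epsilon,\delta)$-transform} if, for some $q\ge L$ and all unit $x$,
\begin{align}\label{eq:moment}
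\E|D(x)|^q\le\epsilon^q\delta .
\end{align}
This is the JL moment property used in~\cite{KN}. It implies the first guarantee by Markov's inequality. Conversely, any proof of the first guarantee by the Cram\'er--Chernoff method, with probability $\delta/2$ for each tail, also proves \eqref{eq:moment} (Lemma~\ref{lem:chernoff}).

\begin{theorem}[Hierarchical Sparse Projections]\label{thm:upper}
Suppose that the integers $b_k$ and $m$ satisfy $b_h\mid\dots\mid b_0$ and $b_0w_0\mid\dots\mid b_hw_h\mid m$. For every $n$, the matrix of Algorithm~\ref{alg:main} has footprint $b_k$ at width $w_k$ for all $k$. It is a moment $(\epsilon,\delta)$-transform whenever
\begin{align}\label{eq:sufficient}
\frac4m+5\epsilon\Delta\le\frac{\epsilon^2}{L}.
\end{align}
\end{theorem}

\begin{algorithm}[H]
\caption{Hierarchical Sparse Johnson--Lindenstrauss Transform}\label{alg:main}
\SetKwInOut{Input}{inputs}\SetKwInOut{Output}{output}
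\Input{dimensions $n,m$, widths $(w_k)$, footprints $(b_k)$; set $w_{h+1}=m$, $b_{h+1}=1$.}
\Output{an $m\times n$ matrix $A$; all random choices are independent.}
\ForEach{column $i\in\{1,\dots,n\}$}{
select the unique block of width $w_{h+1}$\;
\For{$k=h+1,h,\dots,1$}{
cut each selected block of width $w_k$ into $r_k=\frac{b_{k-1}}{b_k}$ equal parts, each made of $N_k=\frac{b_kw_k}{b_{k-1}w_{k-1}}$ blocks of width $w_{k-1}$\;
in each part, select one of these $N_k$ blocks uniformly at random\;
}
$A_i\gets$ random values $\pm1/\sqrt{b_0}$ in the $b_0$ selected rows, and zeros elsewhere\;
}
\KwRet{$A=[A_1\dots A_n]$}
\end{algorithm}

The same quantity $\Delta$ limits every other construction. The next result assumes nothing about the values of the entries or their independence.

\begin{theorem}[Lower Bound]\label{thm:lower}
There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, $\beta\ge1$, $m\le\e^{\beta}L/\epsilon^2$ and $w_h\le\epsilon^{-2}$. Let $A$ be a random $m\times n$ matrix in which a uniformly chosen column has expected footprint at most $b_k$ at width $w_k$, for all $k$.
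\begin{enumerate}
\item[(a)] If $A$ is a moment $(\epsilon,\delta)$-transform, $L\ge C\beta$ and $n\ge(2/\epsilon)^L$, then
\begin{align}\label{eq:lower}
\Delta\le\frac{C\beta\epsilon}{L}\qquad\text{and}\qquad b_k\ge\frac{L}{C\epsilon\sqrt{\beta(w_k+\beta)}}\quad\text{for all }k.
\end{align}
\item[(b)] If $A$ is an $(\epsilon,\delta)$-transform, $L\ge C\beta\log(1/\epsilon)$ and $n\ge\delta^{-2}$, then \eqref{eq:lower} holds with $L/\sqrt{\log(1/\epsilon)}$ in place of $L$.
\end{enumerate}
\end{theorem}

Together, the two theorems give our main result, a criterion resembling Kraft's inequality for prefix codes.

\begin{corollary}[Achievable Footprints]\label{cor:main}
Fix $B>4$. Let $\epsilon,\delta$ be small enough in terms of $B$, and let $n\ge(2/\epsilon)^L$. Consider moment $(\epsilon,\delta)$-transforms with $m\le BL/\epsilon^2$, and widths that are powers of two not exceeding $\epsilon^{-2}$. With constants depending only on $B$:
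\begin{enumerate}
\item[(i)] Footprint bounds $(b_k)$ are achievable if $\Delta\le c\,\epsilon/L$, and only if $\Delta\le C\epsilon/L$.
\item[(ii)] The least footprint at one given width $w$ is $\Theta(L/(\epsilon\sqrt w))$. This order is attained with $O(L/\epsilon)$ non-zeros per column.
\item[(iii)] The least $\kappa$ for which one transform has footprint at most $\kappa L/(\epsilon\sqrt{w_k})$ at all the widths $w_0,\dots,w_h$ is $\Theta(\sqrt{h+1})$. For all widths up to $\epsilon^{-2}$ at once, it is $\Theta(\sqrt{\log(1/\epsilon)})$.
\end{enumerate}
\end{corollary}

For a single width we also find what a larger dimension buys.

\begin{theorem}[Dimension--Footprint Tradeoff]\label{thm:tradeoff}
There are absolute constants $\epsilon_0,C>0$ with the following property. Let $\epsilon\le\epsilon_0$, $5\le B\le\e^{L/C}$ and $n\ge(2/\epsilon)^L$, and let $w\le\epsilon^{-2}$ be a power of two. Among moment $(\epsilon,\delta)$-transforms with $m\le BL/\epsilon^2$, the least footprint at width $w$ is, up to absolute constants,
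\begin{align}
\frac{L}{\epsilon\sqrt{(w+\log B)\log B}} .
\end{align}
\end{theorem}

Here is the intuition behind \eqref{eq:Delta}. Two columns share on average $\lambda_k=b_k^2w_k/m$ blocks of width $w_k$. The Kane--Nelson sparsity is what makes $\lambda_0\gtrsim L$, so that the number of collisions is concentrated at confidence $\delta$. In a hierarchy the shared blocks form a branching process, and the relative fluctuations of its generations add up. The criterion says exactly that $\sum_k1/\lambda_k\lesssim1/L$. For $w_k=4^k$ and $b_k=b_0/2^k$, the supports are unions of random Cantor sets of dimension $\frac12$. The branching process is then critical, and this causes the logarithm in (iii).

\subsection{Comparison to Related Works}

\begin{enumerate}
\item For $h=0$, Algorithm~\ref{alg:main} is the block construction of~\cite{KN}, which goes back to CountSketch~\cite{CCF}. Its footprint has order $\min\{L/\epsilon,\,L/(\epsilon^2w)\}$. Corollary~\ref{cor:main}(ii) improves this by the factor $\min\{\sqrt w,\,1/(\epsilon\sqrt w)\}$, which reaches $\epsilon^{-1/2}$. The sparsity keeps its order, and the constant in the dimension stays arbitrarily close to $4$.
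\item Obtaining the constant $4$ from a Poisson bound on exponential moments is the idea of~\cite{Sk}; an earlier analysis of exponential moments is in~\cite{CJN}. Our bound has a form that reproduces itself under hashing, so it can be iterated over any number of levels. Summing reciprocals along the iteration is a classical device for branching processes~\cite{Ag}.
\item It is known that $B$ times more rows reduce the sparsity by a factor $\log B$~\cite{Co,Sk}, and this gives the upper bound of Theorem~\ref{thm:tradeoff} when $w<\log B$. For wider blocks, the theorem shows that the gain is $\sqrt{\log B}$.
\item The sparsity lower bound of Nelson and Nguyen~\cite{NN} bounds the footprint only after a division by $w$. Theorem~\ref{thm:lower} has the correct dependence $1/\sqrt w$ and couples different widths. Its proof starts from the positivity of tensor powers, as in the bounds of Welch~\cite{We} and Alon~\cite{Al}. The new ingredient is a test polynomial that detects clustering at all widths simultaneously. Part (b) also tests sums of several columns, as was done in~\cite{HKLNS}.
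\item Confining hash values to a cache line is the idea of blocked Bloom filters~\cite{PSS}. FlashSketch~\cite{DKP} is a block-sparse projection for GPUs. It sends a whole group of input coordinates to the same few blocks, so a vector supported in one group sees only those rows. Our columns choose their blocks independently. Corollary~\ref{cor:main}(iii) separates cache-aware from cache-oblivious~\cite{FLPR} projections; separations for sorting and permuting appear in~\cite{BF}.
\end{enumerate}

Table~\ref{tab:summary} collects the bounds. Our results have three limitations. First, under the plain probability guarantee a gap of $\sqrt{\log(1/\epsilon)}$ remains, so the separation in (iii) is proved only for moment transforms. Second, for several widths and unbounded $B$, the threshold for $\Delta$ is located only within a factor $\log B$. Third, the footprint measures the cost of applying an update immediately; we do not bound algorithms that buffer and sort updates.

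\begin{table}[h]
\centering
\resizebox{0.99\linewidth}{!}{
\begin{tabular}{cll}
\toprule
Source & Footprint at width $w$ & Setting\\
\midrule
\cite{NN} & $\Omega\big(L/(\epsilon w\log(1/\epsilon))\big)$ & probability guarantee, deduced from sparsity\\
\cite{KN,CJN,Sk} & $O\big(\min\{L/\epsilon,\,L/(\epsilon^2w)\}\big)$ & scattered non-zeros\\
\midrule
\textbf{this work} & $\Omega\big(L/(\epsilon\sqrt{w\log(1/\epsilon)})\big)$ & probability guarantee, $\delta\le\epsilon^{C}$\\
\textbf{this work} & $\Theta\big(L/(\epsilon\sqrt w)\big)$ & moment guarantee, one known width\\
\textbf{this work} & $\Theta\big(\sqrt{\log(1/\epsilon)}\big)\cdot L/(\epsilon\sqrt w)$ & moment guarantee, best common factor for all widths\\
\bottomrule
\end{tabular}}
\caption{Footprints for $m=O(L/\epsilon^2)$, $w\le\epsilon^{-2}$, small $\epsilon,\delta$ and large $n$.}
\label{tab:summary}
\end{table}

\section{Preliminaries}

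Logarithms are natural, and $\|Z\|_q=(\E|Z|^q)^{1/q}$. In the proofs, $C$ denotes an absolute constant that may change from line to line.

\begin{lemma}\label{lem:chernoff}
Suppose that for some $t>0$ we have $\log\E\e^{\pm tD(x)}\le t\epsilon-L$, for both signs and all unit $x$. Then $A$ is a moment $(\epsilon,\delta)$-transform.
\end{lemma}
\begin{proof}
Put $q=t\epsilon$. One of the two expectations is at least $1$, so $q\ge L$. The inequality $u\le\e^{u-1}$ with $u=|D(x)|/\epsilon$ gives $\E|D(x)|^q\le\epsilon^q\,\E\e^{t|D(x)|-t\epsilon}\le2\epsilon^q\e^{-L}=\epsilon^q\delta$.
\end{proof}

We use multi-index notation, with $\binom j\alpha=j!/\alpha!$ for $|\alpha|=j$. For a real polynomial $F=\sum_\alpha c_\alpha z^\alpha$ we set $\|F\|_*^2=\sum_\alpha\alpha!\,c_\alpha^2$. This is the classical Fock (or Bombieri) norm. Distinct monomials are orthogonal, and the norm is multiplicative over disjoint sets of variables.

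\begin{lemma}\label{lem:dual}
Let $X,Y$ be two columns of a random matrix $A$, whose indices are uniform and independent of each other and of $A$. If $F\ge0$ is a homogeneous polynomial of degree $2j$, then
\begin{align}
(\E F(X))^2\le\|F\|_*^2\cdot\frac{\E\ip XY^{2j}}{(2j)!}.
\end{align}
\end{lemma}
\begin{proof}
For a fixed $A$, the multinomial theorem gives $\E\ip XY^{2j}/(2j)!=\sum_{|\alpha|=2j}(\E X^\alpha)^2/\alpha!$. The claim is then the Cauchy--Schwarz inequality for $\sum_\alpha c_\alpha\E X^\alpha$. Now average over $A$ and use Jensen's inequality.
\end{proof}

\section{Proof of Theorem~\ref{thm:upper}}

The claim about footprints is clear from the construction. Write $s=b_0$ and fix $0<|\tau|<\frac12$.

\subsection{Step 1: Decomposition over the Hierarchy}

Let $A^{(k)}$ be the $w_k\times n$ matrix obtained by starting the selection from a single block of width $w_k$ and using the values $\pm1$. Its columns have $s/b_k$ non-zeros. Define
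\begin{align}
Z_k(x)=\|A^{(k)}x\|^2-\frac{s}{b_k}\|x\|^2,\qquad \rho(x)=4\sum_{j<i}x_i^2x_j^2 .
\end{align}
For a unit vector $x$ we have $D(x)=Z_{h+1}(x)/s$ and $\rho(x)\le2$. We will find numbers $\gamma_k>0$ such that
\begin{align}\label{eq:invariant}
\log\E\e^{\tau Z_k(x)}\le\gamma_k\,\rho(x)\qquad\text{whenever }\|x\|\le1 .
\end{align}

For $k\ge1$, the variable $Z_k(x)$ is a sum of $r_k$ independent and identically distributed terms, one for each part. Consider one part. Let $c_i\in\{1,\dots,N_k\}$ be the block selected there by column $i$, and let $x^c$ be the restriction of $x$ to $\{i:c_i=c\}$. Given $(c_i)$, the term of this part is a sum over $c$ of independent variables distributed as $Z_{k-1}(x^c)$. The centering terms agree, because $r_k\sum_c\|x^c\|^2s/b_{k-1}=\|x\|^2s/b_k$. Hence \eqref{eq:invariant} at level $k-1$ implies
\begin{align}\label{eq:step}
\log\E\e^{\tau Z_k(x)}\le r_k\log\E\exp\Big(\gamma_{k-1}\sum_c\rho(x^c)\Big).
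\end{align}

\subsection{Step 2: A Single Row}

We have $Z_0(x)=\sigma^TM\sigma$, where $\sigma$ is a vector of random signs and $M=xx^T-\mathrm{diag}(x_i^2)$. Each moment of $Z_0(x)$ expands into non-negative terms, and these can only grow when $\sigma$ is replaced by a standard Gaussian vector $g$. Thus $\E\e^{\tau Z_0(x)}\le\E\e^{|\tau|g^TMg}$.

The eigenvalues $\mu_i$ of $M$ satisfy $\sum_i\mu_i=0$ and $\sum_i\mu_i^2=\rho(x)/2$. Also $|\mu_i|\le1$, since $M$ is a difference of two positive semidefinite matrices of norm at most $1$. Therefore
\begin{align}
\log\E\e^{|\tau|g^TMg}=\sum_i\Big(-\tfrac12\log(1-2|\tau|\mu_i)-|\tau|\mu_i\Big)\le\frac{\tau^2}{1-2|\tau|}\sum_i\mu_i^2 .
\end{align}
So \eqref{eq:invariant} holds for $k=0$ with
\begin{align}\label{eq:gamma0}
\gamma_0=\frac{\tau^2}{2(1-2|\tau|)} .
\end{align}

\subsection{Step 3: Poisson Majorization of One Level}

Write $\sum_c\rho(x^c)=\sum_iV_i$, where
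\begin{align}
V_i=4x_i^2\sum_{j<i}x_j^2\,\mathbf 1\{c_j=c_i\}.
\end{align}
Then $0\le V_i\le4x_i^2(1-x_i^2)\le1$. The key point is that the mean of $V_i$ given $c_1,\dots,c_{i-1}$ is not random: it equals $v_i=4x_i^2\sum_{j<i}x_j^2/N_k$. By convexity, for $\gamma>0$,
\begin{align}
\E[\e^{\gamma V_i}\mid c_1,\dots,c_{i-1}]\le1+v_i(\e^\gamma-1)\le\exp\big(v_i(\e^\gamma-1)\big).
\end{align}
We apply this for $i=n,\dots,1$ and note that $\sum_iv_i=\rho(x)/N_k$. By \eqref{eq:step}, the bound \eqref{eq:invariant} holds at level $k$ with
\begin{align}\label{eq:recursion}
\gamma_k=\frac{r_k}{N_k}\,(\e^{\gamma_{k-1}}-1).
\end{align}
If $N_k=1$, then \eqref{eq:step} also allows the smaller value $\gamma_k=r_k\gamma_{k-1}$. We will use this only in Section~\ref{sec:tradeoff}.

\subsection{Aggregating Bounds}

Let $\lambda_k=b_k^2w_k/m$. Then $r_k/N_k=\lambda_{k-1}/\lambda_k$, $\lambda_{h+1}=1$ and $\sum_{k\le h}1/\lambda_k=m\Delta^2$. Put $t=s\tau$ and $\Gamma_k=\lambda_k\gamma_k$. Equations \eqref{eq:invariant}, \eqref{eq:gamma0} and \eqref{eq:recursion} become an iterated Poisson bound:
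\begin{align}\label{eq:iterated}
\log\E\e^{tD(x)}\le2\Gamma_{h+1},\qquad\Gamma_0=\frac{t^2}{2m(1-2|t|/s)},\qquad\Gamma_{k+1}=\lambda_k\big(\e^{\Gamma_k/\lambda_k}-1\big).
\end{align}
For $y>0$ we have $\frac1{\e^y-1}+\frac12=\frac12\coth\frac y2\ge\frac1y$. Hence $1/\Gamma_{k+1}\ge1/\Gamma_k-1/(2\lambda_k)$, and summing over $k$ gives
\begin{align}
\frac1{\Gamma_{h+1}}\ge\frac{2m}{t^2}\Big(1-\frac{2|t|}s-\frac{t^2\Delta^2}4\Big).
\end{align}
Note that $1/s\le\Delta$. So for $|t|\Delta<\frac25$ we have $|\tau|<\frac12$, and the bracket is at least $1-\frac52|t|\Delta$. Consequently,
\begin{align}
\log\E\e^{tD(x)}\le\frac{t^2}{m(1-\frac52|t|\Delta)} .
\end{align}
For $|t|=\epsilon/(\frac2m+\frac52\epsilon\Delta)$ the right-hand side equals $|t|\epsilon/2$, and \eqref{eq:sufficient} says that $|t|\epsilon/2\ge L$. Lemma~\ref{lem:chernoff} finishes the proof. \qed

\section{Proof of Theorem~\ref{thm:lower}}

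Both parts follow from a statement about the inner product of two random columns.

\begin{proposition}\label{prop:overlap}
There are absolute constants $\epsilon_1,C>0$ with the following property. Let $\epsilon\le\epsilon_1$, $\beta\ge1$, $q\ge C\beta$, $m\le\e^\beta q/\epsilon^2$ and $w_h\le4\epsilon^{-2}$. Let $X,Y$ be as in Lemma~\ref{lem:dual}, and let $f_k(X)$ be the footprint of $X$ at width $w_k$. Suppose that
\begin{align}
\|\ip XY\|_q\le\epsilon,\qquad\Prob\{\|X\|^2\ge\tfrac12\}\ge\tfrac12,\qquad\E f_k(X)\le b_k\quad\text{for all }k.
\end{align}
Then \eqref{eq:lower} holds with $q$ in place of $L$.
\end{proposition}

We prove it in Steps 1--4. Let $d$ be the power of two in $[C_0\beta,2C_0\beta)$, where $C_0\ge2$ is a large absolute constant. Put
\begin{align}
\ell=\lfloor q/(2d)\rfloor\ge1,\qquad j=d\ell .
\end{align}
Then $q/2\le2j\le q$, and so $\E\ip XY^{2j}\le\epsilon^{2j}$. Let $W$ be the power of two in $[4\epsilon^{-2},8\epsilon^{-2})$, and call the blocks of width $W$ \emph{regions}. Every block of the hierarchy lies within one region. There are at most $m/W+1\le2\e^\beta d\ell$ regions.

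\subsection{Step 1: Columns Spread over Many Regions}

Let $\mathcal E$ be the event that $X$ has squared norm at least $\frac14$ on some union of at most $\ell$ regions. We show that $\Prob\{\mathcal E\}\le\frac14$.

Let $\mathcal F$ be the set of multi-indices of degree $j$ supported on at most $\ell$ regions, and take $F(z)=\sum_{\alpha\in\mathcal F}\binom j\alpha z^{2\alpha}$. By the multinomial theorem, $F(X)\ge4^{-j}$ on $\mathcal E$. Since $\prod_a\binom{2\alpha_a}{\alpha_a}\le\binom{2j}j$, we also have $\|F\|_*^2\le(2j)!\,|\mathcal F|$.

To count $\mathcal F$, we choose first the regions and then the multi-index. The bound $\binom uv\le(\e u/v)^v$ and $d\ge\beta+1$ give
\begin{align}
|\mathcal F|\le(2\e^{\beta+1}d)^\ell\binom{\ell W+j}{j}\le\e^{2j}\big(\e(1+W/d)\big)^j .
\end{align}
By Lemma~\ref{lem:dual},
\begin{align}
\Prob\{\mathcal E\}^2\le16^j|\mathcal F|\epsilon^{2j}\le\big(16\e^3(\epsilon^2+8/d)\big)^j\le\tfrac1{16},
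\end{align}
provided that $\epsilon_1$ is small and $C_0$ is large.

\subsection{Step 2: A Polynomial that Detects Clustering}

Let $u_k=\max\{w_k,d\}$. Fix a non-empty set $\mathcal K$ of levels, at most one of which has $w_k\le d$. Then the $u_k$ with $k\in\mathcal K$ are distinct powers of two. In Steps 2 and 3, all sums over levels run through $\mathcal K$. Our goal is
\begin{align}\label{eq:goal}
S\triangleq\sum_{k}\frac1{u_kb_k^2}\le\frac{Cd\epsilon^2}{q^2}.
\end{align}

Let $I_k(a)$ be the block of width $w_k$ containing the row $a$. For each row $a$ and each region $R$, define
\begin{align}
Q_a(z)=\sum_k\frac1{u_kb_k}\sum_{c\in I_k(a)}z_c^2,\qquad P_R(z)=\sum_{a\in R}z_a^2\,Q_a(z)^{d-1}.
\end{align}
The polynomial $P_R$ involves only variables from $R$. Our test polynomial is the sum over all sets of $\ell$ distinct regions
\begin{align}
G=\sum_{R_1<\dots<R_\ell}P_{R_1}\cdots P_{R_\ell}.
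\end{align}
It is non-negative and homogeneous of degree $2j$.

By Step 1 and Markov's inequality, with probability at least $\frac12-\frac14-\frac18=\frac18$ three things hold together: $\|X\|^2\ge\frac12$, the event $\mathcal E$ fails, and $\sum_kf_k(X)/(u_kb_k^3)\le8S$. Fix such an $X$. By the Cauchy--Schwarz inequality, the third property gives
\begin{align}
\sum_k\frac1{u_kb_kf_k(X)}\ge\frac S8 .
\end{align}

Let $U$ be the set of rows left after removing fewer than $\ell$ regions. Then $\mu=\sum_{a\in U}X_a^2\ge\frac14$. Write $X_I$ for the restriction of $X$ to a block $I$. At most $f_k(X)$ blocks of width $w_k$ have $X_I\ne0$, so by Cauchy--Schwarz again,
\begin{align}
\sum_{a\in U}X_a^2Q_a(X)=\sum_k\frac1{u_kb_k}\sum_{\substack{I\subseteq U\\ \text{of width }w_k}}\|X_I\|^4\ge\sum_k\frac{\mu^2}{u_kb_kf_k(X)}\ge\frac{\mu^2S}8 .
\end{align}
Jensen's inequality with the weights $X_a^2/\mu$ now yields
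\begin{align}
\sum_{R\subseteq U}P_R(X)\ge\mu\,(\mu S/8)^{d-1}\ge32^{-d}S^{d-1}.
\end{align}
The number $\ell!\,G(X)$ is a sum over ordered tuples of distinct regions. Summing over one region at a time, we apply the last bound $\ell$ times and obtain
\begin{align}\label{eq:mean}
\E G(X)\ge\frac{(32^{-d}S^{d-1})^\ell}{8\,\ell!}.
\end{align}

\subsection{Step 3: Norm of the Test Polynomial}

Fix a row $a$ and write $Q_a=\sum_c\kappa_cz_c^2$. The blocks $I_k(a)$ are nested, so
\begin{align}\label{eq:kappa}
\sum_c\kappa_c^2+d\max_c\kappa_c^2
\le\sum_{k,k'}\frac{\min\{w_k,w_{k'}\}+d}{u_kb_k\,u_{k'}b_{k'}}
\le2\sum_{k,k'}\frac{\sqrt{\min\{u_k/u_{k'},\,u_{k'}/u_k\}}}{b_k\sqrt{u_k}\cdot b_{k'}\sqrt{u_{k'}}}\le12S .
\end{align}
The last step holds because the numerators form a symmetric matrix with row sums at most $\sum_{i\in\mathbb Z}2^{-|i|/2}<6$.

Put $\theta=d/(24S)$. By \eqref{eq:kappa}, we have $\theta\kappa_c^2\le\frac12$ and $\prod_c(1-\theta\kappa_c^2)^{-1}\le\exp(2\theta\sum_c\kappa_c^2)\le\e^d$. Hence
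\begin{align}
\begin{aligned}
\|Q_a^{d-1}\|_*^2&=(d-1)!^2\sum_{|\alpha|=d-1}\prod_c\binom{2\alpha_c}{\alpha_c}\kappa_c^{2\alpha_c}\\
&\le\Big(\frac{4d^2}{\theta}\Big)^{d-1}\prod_c\frac1{1-\theta\kappa_c^2}\le\e^d(96\,dS)^{d-1}.
\end{aligned}
\end{align}
Multiplication by $z_a^2$ increases this squared norm by a factor of at most $(2d)^2$. A monomial of $P_R$ contains at most $d$ variables, so it occurs in at most $d$ of the polynomials $z_a^2Q_a^{d-1}$. Applying Cauchy--Schwarz to each coefficient, we get
\begin{align}
\sum_R\|P_R\|_*^2\le d\sum_{a=1}^m\|z_a^2Q_a^{d-1}\|_*^2\le m\,C^d(dS)^{d-1}.
\end{align}
Products over different sets of regions have no monomial in common. Therefore
\begin{align}\label{eq:norm}
\|G\|_*^2=\sum_{R_1<\dots<R_\ell}\prod_{i=1}^\ell\|P_{R_i}\|_*^2\le\frac{\big(m\,C^d(dS)^{d-1}\big)^\ell}{\ell!}.
\end{align}

\subsection{Step 4: Aggregating Bounds}

We insert \eqref{eq:mean} and \eqref{eq:norm} into Lemma~\ref{lem:dual} and take $\ell$-th roots. Since $\ell!\le q^\ell$ and $(2j)!\ge(q/(2\e))^{2d\ell}$, the result is
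\begin{align}
\Big(\frac Sd\Big)^{d-1}\le C^d\,mq\Big(\frac\epsilon q\Big)^{2d}\le C^d\e^\beta\Big(\frac\epsilon q\Big)^{2(d-1)}.
\end{align}
As $d-1\ge\beta\ge1$, this proves \eqref{eq:goal}.

The choice $\mathcal K=\{k\}$ gives $b_k^{-2}\le Cd\max\{w_k,d\}\epsilon^2/q^2$. This is the second claim of the proposition, because $d<2C_0\beta$. Since $\sum_k1/w_k\le2$, it also shows that the levels with $w_k\le d$ contribute at most $Cd^2\epsilon^2/q^2$ to $\Delta^2$. The choice $\mathcal K=\{k:w_k>d\}$ bounds the contribution of the remaining levels, if there are any, by $Cd\epsilon^2/q^2$. This proves Proposition~\ref{prop:overlap}.

\subsection{Step 5: From Distortion to Inner Products}

For orthonormal vectors $x,y$ we have
\begin{align}\label{eq:polar}
\ip{Ax}{Ay}=\tfrac12D\Big(\frac{x+y}{\sqrt2}\Big)-\tfrac12D\Big(\frac{x-y}{\sqrt2}\Big).
\end{align}
In both parts of the theorem, $\Prob\{\frac12\le\|X\|^2\le2\}\ge1-\delta\ge\frac12$.

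\paragraph{Part (a).} The moment guarantee gives $\|D(x)\|_L\le\epsilon$. By \eqref{eq:polar}, $\|\ip{A_i}{A_{i'}}\|_L$ is at most $\epsilon$ for $i\ne i'$, and it is at most $2$ for $i=i'$. Hence
\begin{align}
\E|\ip XY|^L\le\epsilon^L+2^L/n\le(2\epsilon)^L .
\end{align}
Now apply Proposition~\ref{prop:overlap} with $q=L$, distortion $2\epsilon$, and $\beta+2$ in place of $\beta$.

\paragraph{Part (b).} Let $r\le\lceil\sqrt L\rceil$ be a positive integer. Let $X_1,\dots,X_r,Y_1,\dots,Y_r$ be columns with independent uniform indices, multiplied by independent random signs. Put $\pi=\Prob\{\ip{X_1}{Y_1}>\epsilon/r\}$. We claim that
\begin{align}\label{eq:KST}
\Prob\{\ip{X_i}{Y_{i'}}>\epsilon/r\text{ for all }i,i'\}\ge\pi^{r^2}.
\end{align}
This is the convexity argument of K\H{o}v\'ari, S\'os and Tur\'an~\cite{KST}. Condition on $A$ and all the $X_i$. By Jensen's inequality, the left-hand side is at least the $r$-th power of $\Prob\{\ip{X_i}{Y_1}>\epsilon/r\text{ for all }i\}$. Conditioning on $A$ and $Y_1$ shows in the same way that the latter probability is at least $\pi^r$.

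On the event in \eqref{eq:KST}, the vectors $r^{-1/2}\sum_iX_i$ and $r^{-1/2}\sum_iY_i$ have inner product greater than $\epsilon$. When the $2r$ indices are distinct, these vectors are $Ax$ and $Ay$ for orthonormal $x,y$ chosen independently of $A$. By \eqref{eq:polar}, and since $L$ is large,
\begin{align}
\pi^{r^2}\le2\delta+2r^2/n\le\e^{-L/2}.
\end{align}
For $\epsilon/\sqrt L\le u\le\epsilon$ we take $r=\lceil\epsilon/u\rceil\le2\epsilon/u$ and obtain
\begin{align}\label{eq:subgauss}
\Prob\{|\ip XY|>u\}\le2\exp\Big(-\frac{Lu^2}{8\epsilon^2}\Big).
\end{align}
For $0<u<\epsilon/\sqrt L$ this inequality is trivial.

Replace by zero every column of squared norm above $2$. This preserves \eqref{eq:subgauss}, the footprint bounds and the inequality $\Prob\{\|X\|^2\ge\frac12\}\ge\frac12$, and it makes $|\ip XY|\le2$. Let $q=L/(16\log(1/\epsilon))$. Integrating \eqref{eq:subgauss} over $u\le\epsilon$, we get
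\begin{align}
\|\ip XY\|_q\le C\epsilon\sqrt{q/L}+2\big(2\e^{-L/8}\big)^{1/q}\le C\epsilon\sqrt{q/L}+4\epsilon^2\le\epsilon',
\end{align}
where $\epsilon'=C_1\epsilon\sqrt{q/L}$ and $C_1\ge1$ is an absolute constant.

For small $\epsilon_0$ we have $\epsilon'\le\epsilon$, and also $m\le C_1^2\e^\beta q/\epsilon'^2$. So Proposition~\ref{prop:overlap} applies with distortion $\epsilon'$ and with $\beta+2\log C_1$ in place of $\beta$. The claim follows, because $\epsilon'/q=4C_1\epsilon\sqrt{\log(1/\epsilon)}/L$. \qed

\section{Proof of Corollary~\ref{cor:main}}

The necessity in (i) is Theorem~\ref{thm:lower}(a) with $\beta=\log B$. For sufficiency, we must arrange the divisibility conditions of Theorem~\ref{thm:upper}.

Let $\eta=(B-4)/2$, and let $g$ be the power of two in $(\eta L/(2\epsilon^2),\,\eta L/\epsilon^2]$. Let $m=Kg$ be the largest multiple of $g$ not exceeding $BL/\epsilon^2$. Then $m\ge(4+\eta)L/\epsilon^2$ and $K\le2B/\eta$. We have $b_k\ge1/(\Delta\sqrt{w_k})\ge L/c\ge K$ when $c$ is small. Let $\tilde b_k$ be the power of two in $(b_k/(2K),\,b_k/K]$, and define
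\begin{align}
b_k'=\min_{0\le i\le h}\ \tilde b_i\max\{1,w_i/w_k\}.
\end{align}
These are powers of two with $b'_k\le b_k/K$. The sequence $b'_k$ is non-increasing, and the sequence $b'_kw_k$ is non-decreasing. Moreover,
\begin{align}
\sum_k\frac1{w_kb_k'^2}\le\sum_i\frac1{w_i\tilde b_i^2}\sum_k\min\Big\{\frac{w_i}{w_k},\frac{w_k}{w_i}\Big\}\le12K^2\Delta^2 .
\end{align}

Run Algorithm~\ref{alg:main} on the initial segment of levels with $b'_kw_k\le g$. If this segment is empty, use a single level with sparsity $g$. The divisibility conditions then hold. A discarded level has only $\lceil m/w_k\rceil\le Kb_k'\le b_k$ blocks in total, so its footprint bound holds automatically. The quantity \eqref{eq:Delta} for the levels used is at most $\max\{4K\Delta,1/g\}\le\max\{4Kc,2\epsilon/\eta\}\cdot\epsilon/L$. Hence \eqref{eq:sufficient} holds when $c$ and $\epsilon$ are small in terms of $B$. This proves (i).

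For (iii), the bounds $b_k=\kappa L/(\epsilon\sqrt{w_k})$ give $\Delta=\sqrt{h+1}\,\epsilon/(\kappa L)$, and (i) applies. The upper bound in (ii) is (iii) for the widths $\{1,w\}$. The lower bound in (ii) is the second inequality in \eqref{eq:lower}. \qed

\section{Proof of Theorem~\ref{thm:tradeoff}}\label{sec:tradeoff}

Put $\beta=\log B$. The lower bound is Theorem~\ref{thm:lower}(a). For bounded $B$, the upper bound follows from Corollary~\ref{cor:main}(ii) with $B=5$, so we assume that $B$ exceeds a large constant. Let $m$ be the power of two in $(BL/(2\epsilon^2),\,BL/\epsilon^2]$. By Lemma~\ref{lem:chernoff}, it suffices to have $\log\E\e^{\pm tD(x)}\le L$ for some $t\ge2L/\epsilon$.

\subsection{Case 1: Wide Blocks, $w\ge\beta$}

Use the widths $1,w$ with footprints $bw,b$, so that the selected blocks are filled completely. Let $\tau=\frac14\sqrt{\beta/w}$ and $t=bw\tau$. Choose the power of two $b$ so that $2L\le t\epsilon<4L$. Then $1\le b<16L/(\epsilon\sqrt{\beta w})$ and $bw\le16L/\epsilon^2\le m$, so the divisibility conditions hold.

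Here $N_1=1$, so we may take $\gamma_1=w\gamma_0\le w\tau^2=\beta/16$. Applying \eqref{eq:recursion} at the top level, we get
\begin{align}
\log\E\e^{\pm tD(x)}\le2\,\frac{b^2w}m\,\e^{\beta/16}\le CLB^{-15/16}\le L .
\end{align}

\subsection{Case 2: Narrow Blocks, $w<\beta$}

This case is the known sparsity tradeoff. For completeness we derive its moment form, following~\cite{KN,Sk}. Take $h=0$, $\tau=\beta/16$ and $t=s\tau$, where the sparsity $s$ is the power of two with $2L\le t\epsilon<4L$. The footprint is at most $s<64L/(\epsilon\beta)$, and the density satisfies $p=s/m\le128/B$.

Any $v$ given entries of $A$ are all non-zero with probability at most $p^v$, and the moments of $D(x)$ expand into non-negative terms. Hence
\begin{align}
\E\e^{\pm tD(x)}\le(\E\e^{\tau Z})^m,\qquad Z=\sum_{i\ne i'}x_ix_{i'}\xi_i\xi_{i'},
\end{align}
where the $\xi_i$ are independent, take the values $\pm1$ with probability $p/2$ each, and vanish otherwise.

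Every monomial $x^{2\alpha}$ in $\E Z^j$, for $j\ge1$, involves $v\ge2$ variables. Its coefficient is at most $p^v\binom{2j}{2\alpha}\le p^v4^j\binom j\alpha^2\le p^v(4v)^j\binom j\alpha$. As $\sum_\alpha\binom j\alpha x^{2\alpha}=1$, we get $\E Z^j\le\sum_{v\ge2}p^v(4v)^j$. Since $p\e^{4\tau}=pB^{1/4}\le\frac12$,
\begin{align}
\log\E\e^{\pm tD(x)}\le m\sum_{v\ge2}(p\e^{4\tau})^v\le2\,\frac{s^2}m\,B^{1/2}\le CLB^{-1/2}\le L .
\end{align}
This finishes the proof. \qed

\end{document}
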